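# Partiality Meets Polymorphic DHOL: A Sound and Complete Translation to Polymorphic HOL

Claude

*Autonomous unpublished manuscript*

**Abstract.** PDHOL is classical higher-order logic with dependent types and rank-1 polymorphism. Ranalter, Kaliszyk and Rabe automate it by a translation to polymorphic HOL (PHOL). They exclude partial function and type symbols, for which they know no sound and complete translation. We allow preconditions in all declarations and give a translation that is sound and complete for the extended logic, and in particular for PDHOL itself. It is compositional and, up to type annotations, of linear size. A well-formed conjecture is derivable as soon as its translation holds in all models with full function spaces. Hence the PHOL prover may use choice although the source logic has none. Over a well-formed theory and context, well-typedness and provability can be checked together in one, possibly larger, PHOL problem. We also show that the earlier translation, as defined in its arXiv version, neither preserves nor reflects provability.

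## 1 Introduction

**Setting.** Dependently typed higher-order logic (DHOL) was proposed by Rothgang, Rabe and Benzmüller [16]. Its types may depend on terms, while its Booleans are classical and its equality is extensional. Proof obligations are sent to HOL provers by erasing the dependencies and recording them in partial equivalence relations (PERs).

Ranalter, Kaliszyk and Rabe [14] add rank-1 polymorphism and call the result PDHOL. Their main theorems state that erasure to PHOL preserves all judgments and reflects the provability of well-typed formulas. They forbid assumptions as parameters of type and term symbols, because they know of no sound and complete translation for these [14, Sect. 2]. So a symbol cannot be declared on only part of its domain, and a subtype definition needs a proof that the subtype is non-empty.

**Outline and Contribution.** Sections 2 and 3 define PDHOL⁺. It contains PDHOL, including its dependent type variables, and lets every symbol and variable have preconditions. Section 4 gives a new translation to PHOL. For every well-formed theory $T$, context $\Gamma$ and formula $\Phi$, we prove

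$$\Gamma\vdash_T\Phi\quad\Longleftrightarrow\quad\overline\Gamma\vdash_{\overline T}\overline\Phi\quad\Longleftrightarrow\quad\overline\Gamma\models_{\overline T}\overline\Phi ,$$

where $\models$ is truth in all models with full function spaces. This improves the main theorems of [14] in four ways.

1. Partial function symbols and partial type symbols are covered. Subtypes that may be empty, quotients and bounded polymorphism, all with explicit coercions, become ordinary theories (Section 6).
2. Reflection needs only truth in full models. It therefore survives adding choice or description to PHOL.
3. Typing and type equality are reflected too. The conjecture need not be known to be well-typed if its type-checking obligations are translated with it (Section 5).
4. The result holds for PDHOL without any added logical principle. Even this case needs a new translation, since that of [14] fails in both directions (Proposition 1).

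The translation passes types around as codes, and it restricts function spaces by a guard that is closed under simply typed λ-definability. The guard ignores dependencies and preconditions, so it admits many functions that have only ill-typed definitions. The main step of the proof (Lemma 5) shows that these do no harm. Our proofs do not use the translation theorems of [14] or [16].

## 2 Syntax

We treat all symbols and variables uniformly as *heads* $H$ with a parameter list, in the style of general definitions of type theories [3]. Symbols are written $h$ and variables $X$.

$$\begin{array}{lcll}
T &::=& . \mid T,\ h(\Delta):S \mid T,\ \triangleright(\Delta)\,\Phi & \text{theories}\\
\Gamma,\Delta &::=& \circ \mid \Gamma,\ X(\Xi):S \mid \Gamma,\ \triangleright\Phi & \text{contexts}\\
\Theta,\Xi &::=& \circ \mid \Theta,\ x:A \mid \Theta,\ \triangleright\Phi & \text{local contexts}\\
S &::=& \mathsf{type}\mid A & \text{sorts}\\
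\delta,\varepsilon,\theta,\xi &::=& \bullet\mid \delta,\ \vec y.\,e & \text{substitutions}\\
e,A,B,t,u,\Phi,\Psi &::=& H(\delta)\mid \lambda_{x:A}\,t\mid t\ u & \text{expressions}
\end{array}$$

Empty parameter and argument lists are omitted, so local contexts are special contexts. An entry $\triangleright\Phi$ is an assumption. In a parameter list we call it a *precondition*.

**Example 1.** Given natural numbers with $0$ and $<$, we declare vectors and a partial accessor:

$$\mathsf{vec}(\alpha:\mathsf{type},\,n:\mathsf{nat}):\mathsf{type}\qquad \mathsf{nil}(\alpha:\mathsf{type}):\mathsf{vec}(\alpha,0)$$
$$\mathsf{nth}(\alpha:\mathsf{type},\ n:\mathsf{nat},\ v:\mathsf{vec}(\alpha,n),\ i:\mathsf{nat},\ \triangleright\, i<n):\alpha .$$

Without the precondition, $\mathsf{nth}(\alpha,0,\mathsf{nil}(\alpha),0)$ would inhabit every type.

**Contexts and Substitutions.** A substitution $\delta$ for $\Delta$ has a component $\vec y.\,\delta_X$ for each entry $X(\Xi):S$, where $\vec y$ are the variables of $\Xi$. Assumptions have no component. Substitution is capture-avoiding, with

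$$X(\xi)[\delta]=\delta_X[\xi[\delta]].$$

This terminates because the variables $\vec y$ have no parameters. We write $\mathrm{id}$ for the identity substitution.

**Theories.** The following parameters are allowed.

| parameter | of a symbol | of a variable |
|---|---|---|
| type variable | as in PDHOL | excluded (rank 1) |
| term variable | as in PDHOL, directly or via $\Pi$ | as in PDHOL, directly or via $\Pi$ |
| assumption | new | new |

**Types and Terms.** Every theory starts with four built-in symbols:

$$\begin{array}{ll}
o:\mathsf{type} & \Pi(\Delta_\Pi):\mathsf{type},\ \text{ where }\Delta_\Pi=(\alpha:\mathsf{type},\ \beta(x:\alpha):\mathsf{type})\\
\mathsf{eq}(\alpha:\mathsf{type},\,x:\alpha,\,y:\alpha):o\qquad & \mathsf{imp}(p:o,\ q(\triangleright p):o):o .
\end{array}$$

We use the notations $\Pi_{x:A}B$, $A\to B$, $t=_Au$ and $\Phi\Rightarrow\Psi$. The precondition of $q$ makes $\Rightarrow$ the dependent implication of DHOL. We also define:

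- $\top$ as $(\lambda_{x:o}x)=(\lambda_{x:o}x)$, and $\forall x{:}A.\Phi$ as $(\lambda_{x:A}\Phi)=(\lambda_{x:A}\top)$;
- $\bot$ as $\forall x{:}o.x$, and $\neg\Phi$ as $\Phi\Rightarrow\bot$;
- $\Phi\wedge\Psi$ as $\neg(\Phi\Rightarrow\neg\Psi)$, so that $\Psi$ needs to be well-formed only under $\Phi$;
- $\forall\Theta.\Phi$ by binding the variables of $\Theta$ with $\forall$ and its assumptions with $\Rightarrow$.

The *skeleton* of a type is the simple type given by

$$|o|=o,\qquad |\Pi_{x:A}B|=|A|\to|B|,\qquad |X(\xi)|=X,\qquad |h(\delta)|=h\ |\delta| .$$

Here $|\delta|$ lists the skeletons $|\delta_X|$ for the type variables $X$. Substituting terms does not change skeletons.

## 3 Inference System

The judgments are well-formedness of theories and contexts, typing $\Gamma\vdash e:S$, validity $\Gamma\vdash\Phi$, and type equality $\Gamma\vdash A\equiv B$. We leave $T$ implicit. We call $S$ a *sort over* a well-formed $\Gamma$ if $S=\mathsf{type}$ or $\Gamma\vdash S:\mathsf{type}$.

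A well-formed $\Gamma$ may be extended by a fresh $X(\Xi):S$ if $S$ is a sort over $\Gamma,\Xi$, and by $\triangleright\Phi$ if $\Gamma\vdash\Phi:o$. A well-formed theory may be extended by a fresh $h(\Delta):S$ if $S$ is a sort over $\Delta$, and by $\triangleright(\Delta)\,\Phi$ if $\Delta\vdash\Phi:o$. From now on, $T$ is well-formed.

We use three abbreviations, the last two for well-formed $\Gamma,\Delta$.

- $\Gamma\vdash e\equiv e':S$ is type equality if $S=\mathsf{type}$, and validity of $e=_Se'$ otherwise.
- $\Gamma\vdash\delta:\Delta$ means $\Gamma,\Xi[\delta]\vdash\delta_X:S[\delta]$ for all $X(\Xi):S$ in $\Delta$, and $\Gamma\vdash\Phi[\delta]$ for all $\triangleright\Phi$ in $\Delta$.
- $\Gamma\vdash\delta\equiv\varepsilon:\Delta$ means that both are substitutions for $\Delta$, and $\Gamma,\Xi[\delta]\vdash\delta_X\equiv\varepsilon_X:S[\delta]$ for all $X(\Xi):S$ in $\Delta$.

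In the rules we omit the common well-formed context $\Gamma$. The declaration $H(\Delta):S$ is taken from $T$ or $\Gamma$.

$$\frac{H(\Delta):S\quad\vdash\delta:\Delta}{\vdash H(\delta):S[\delta]}\,\text{Ref}\qquad
\frac{H(\Delta):S\quad\vdash\delta\equiv\varepsilon:\Delta}{\vdash H(\delta)\equiv H(\varepsilon):S[\delta]}\,\text{Cong}\qquad
\frac{\vdash t:A\quad\vdash A\equiv B}{\vdash t:B}\,\text{Conv}$$

$$\frac{x:A\vdash t:B}{\vdash\lambda_{x:A}t:\Pi_{x:A}B}\,\text{Lam}\qquad
\frac{\vdash A\equiv A'\quad x:A\vdash t\equiv t':B}{\vdash\lambda_{x:A}t\equiv\lambda_{x:A'}t':\Pi_{x:A}B}\,\text{CongLam}$$

$$\frac{\vdash t:\Pi_{x:A}B\quad\vdash u:A}{\vdash t\,u:B[u]}\,\text{App}\qquad
\frac{\vdash t\equiv t':\Pi_{x:A}B\quad\vdash u\equiv u':A}{\vdash t\,u\equiv t'\,u':B[u]}\,\text{CongApp}$$

$$\frac{x:A\vdash t:B\quad\vdash u:A}{\vdash(\lambda_{x:A}t)\,u\equiv t[u]:B[u]}\,\beta\qquad
\frac{\vdash t:\Pi_{x:A}B}{\vdash t\equiv\lambda_{x:A}\,t\,x:\Pi_{x:A}B}\,\eta$$

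$$\frac{\triangleright(\Delta)\Phi\in T\quad\vdash\delta:\Delta}{\vdash\Phi[\delta]}\,\text{Ax}\qquad
\frac{\triangleright\Phi\in\Gamma}{\vdash\Phi}\,\text{Hyp}\qquad
\frac{\vdash\Phi=_o\Psi\quad\vdash\Psi}{\vdash\Phi}\,\text{Val}$$

$$\frac{\triangleright\Phi\vdash\Psi}{\vdash\Phi\Rightarrow\Psi}\qquad
\frac{\vdash\Phi\Rightarrow\Psi\quad\vdash\Phi}{\vdash\Psi}\qquad
\frac{\vdash t:o\to o\quad\vdash t\,\top\quad\vdash t\,\bot\quad\vdash u:o}{\vdash t\,u}\,\text{BoolExt}$$

In addition, $\equiv$ is reflexive, symmetric and transitive at every sort.

Each rule has the *presuppositions* of its conclusion as implicit premises. For $e:S$, this says that $S$ is a sort. For validity of $\Phi$, it says that $\Phi:o$. For $A\equiv B$, it says that both sides are types. A derivation of $H(\delta):S$ ends in Ref followed by conversions. Thus every derivation of an equation contains typing derivations for both sides.

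For a PDHOL theory and context, no rule leaves the PDHOL syntax, and we obtain the calculus of [14] in different notation. That paper omits the routine validity rules. We take them from [16], with congruence for all heads and, as in [14], with no rule that makes types non-empty.

Classical natural deduction is derivable as usual. In particular, BoolExt yields $\neg\neg x\Rightarrow x$ and $x\Rightarrow x=_o\top$, and the latter yields $\forall$-introduction by CongLam.

**Lemma 1 (Structural Properties).**

- (a) Inserting a well-formed entry into the context preserves derivability.
- (b) If $\Gamma\vdash\delta:\Delta$ and $\Gamma,\Delta,\Theta\vdash J$, then $\Gamma,\Theta[\delta]\vdash J[\delta]$. In particular, derivable assumptions can be removed.
- (c) Let $\Gamma\vdash\delta\equiv\varepsilon:\Delta$, and let $\Gamma,\Delta,\Theta$ be well-formed. Then $\Gamma,\Theta[\delta]$ and $\Gamma,\Theta[\varepsilon]$ derive the same judgments. Moreover, $\Gamma,\Delta,\Theta\vdash e:S$ implies $\Gamma,\Theta[\delta]\vdash e[\delta]\equiv e[\varepsilon]:S[\delta]$.
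- (d) The implicit premises of each rule follow from the displayed ones.
- (e) Equality of substitutions is an equivalence relation. If types $H(\delta)$ and $H'(\varepsilon)$ are equal, then $H=H'$, $\delta\equiv\varepsilon$, and their skeletons agree.

Type equality can be expressed by a formula. Types with the same skeleton have the same head $H(\Delta):\mathsf{type}$, and we put

$$\langle H(\delta)\equiv H(\varepsilon)\rangle\ :=\bigwedge_{X(\Xi):S\ \text{in}\ \Delta}\forall\,\Xi[\delta].\ \langle\delta_X\equiv\varepsilon_X\rangle .$$

The conjuncts follow the order of $\Delta$. If $S$ is a type, the inner bracket means $\delta_X=_{S[\delta]}\varepsilon_X$. The definition commutes with substitution for a final local part of the context.

**Lemma 2.** Let $A,B$ be types over $\Gamma$ with $|A|=|B|$. Then $\Gamma\vdash\langle A\equiv B\rangle:o$, and $\Gamma\vdash\langle A\equiv B\rangle$ holds iff $\Gamma\vdash A\equiv B$.

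Both lemmas are proved in Appendix A. We mostly use Lemma 1 tacitly.

## 4 Translating PDHOL⁺ to PHOL

**Overview.** In [14], a type $A$ becomes its skeleton together with a PER $A^*$. A type symbol $a$ yields a family $a^*$, which is only required to consist of PERs. A polymorphic symbol receives the PERs of its type arguments. Both of the latter choices cause failures.

**Proposition 1.** The translation defined in the arXiv version of [14, Sect. 4] neither preserves nor reflects the provability of well-typed formulas.

*Proof.* For preservation, declare $a(\alpha:\mathsf{type},x:\alpha):\mathsf{type}$ and take the context

$$\alpha:\mathsf{type},\quad x:\alpha,\quad y:\alpha,\quad \triangleright\, x=_\alpha y,\quad z:a(\alpha,x).$$

Conversion gives $z:a(\alpha,y)$, so $\neg\forall w{:}a(\alpha,y).\bot$ is derivable. In PHOL, interpret $\alpha$ as $\{0,1\}$ with $\alpha^*$ total, and let $x=1$, $y=0$. Let $a^*\,\alpha\,\alpha^*\,1$ be total and all other values of $a^*$ be empty. The translated theory and context hold, and the translated formula is false.

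For reflection, declare $a(b:o):\mathsf{type}$ and $c(\alpha:\mathsf{type}):o$, with the axiom $\forall b{:}o.\,\forall x{:}a(b).\,\bot$. Consider the conjecture

$$c(a(\top))=_o c(a(\bot)).$$

The translated axiom makes every $a^*\,b$ empty. So the two sides receive the same skeleton and, by extensionality, the same PER. Hence the translation is provable.

To see that the conjecture is not derivable, interpret types as pairs $(i,M)$ of a bit and a finite set, and terms as elements of $M$. Interpret $o$ and $\Pi$ by the usual sets with bit $0$, $a(b)$ by $(b,\emptyset)$, and $c$ by $(i,M)\mapsto i$. With type equality read as equality of pairs, all rules and the axiom hold. The conjecture does not. ∎

We therefore translate a type $A$ to a *code* $\overline A$ of PHOL type $\mathsf{code}\,|A|$. The code determines the PER of $A$, but the PER need not determine the code. Every symbol is required to respect the PERs of its arguments wherever its preconditions hold.

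To reflect truth from full models, we must also restrict the function spaces. Full models validate description, which is not derivable even in HOL [2]. For this we use a guard $\mathsf E$.

**Auxiliary Notations.** PHOL is classical extensional HOL with rank-1 polymorphism. We suppress the type arguments of its constants. We declare a unary type symbol $\mathsf{code}$ and the constants

$$\mathsf E:\alpha\to o,\qquad \mathsf{ok}:\mathsf{code}\,\alpha\to o,\qquad \mathsf{per}:\mathsf{code}\,\alpha\to\alpha\to\alpha\to o .$$

Every declared type symbol yields a PHOL type symbol whose arity is its number of type parameters. Every type variable yields a PHOL type variable.

Every head $H(\Delta):S$ yields a PHOL constant or term variable $\overline H$. It takes one argument for each variable $X$ of $\Delta$, of the type of $\overline X$. Its result type is $|S|$ if $S$ is a type, and $\mathsf{code}\,|H(\mathrm{id})|$ otherwise. Constants are polymorphic in the type variables of $\Delta$. As the only exception, $\overline{\mathsf{imp}}$ is the implication of PHOL. For a parameterless term variable we write $x$ instead of $\overline x$.

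**Formal Definition.** Expressions and substitution components are translated by

$$\overline{H(\delta)}=\overline H\ \overline\delta,\qquad
\overline{\vec y.\,e}=\lambda\vec y.\,\overline e,\qquad
\overline{\lambda_{x:A}t}=\lambda_{x:|A|}\,\overline t,\qquad
\overline{t\,u}=\overline t\ \overline u .$$

Sorts yield the relations

$$A^*\,u\,v:=\mathsf{per}\ \overline A\ u\ v,\qquad\qquad \mathsf{type}^*\,u\,v:=\mathsf{ok}\,u\wedge u=v .$$

For a context $\Delta$, let $\rho$ list its PHOL term variables and let $\rho'$ be a primed copy. The formula $\Delta^*(\rho;\rho')$ is the conjunction of one clause per entry:

$$\begin{array}{ll}
\triangleright\Phi: & \overline\Phi\\
X(\Xi):S:\quad & \mathsf E\,\overline X\ \wedge\ \mathsf E\,\overline X'\ \wedge\ \forall\vec y\,\vec y\,'.\ \Xi^*(\vec y;\vec y\,')\Rightarrow S^*\,(\overline X\,\vec y)\,(\overline X'\,\vec y\,') .
\end{array}$$

In each clause, the variables of earlier entries occur only unprimed. The PHOL context $\overline\Gamma$ consists of the type variables of $\Gamma$, the variables $\rho$, and the assumption $\Gamma^*(\rho;\rho)$.

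The theory $\overline T$ contains the declarations above and the universal closures of the following axioms. The first five are the same for every $T$, and $\mathbf K,\mathbf S$ are the usual combinators.

$$\begin{array}{ll}
\text{(A1)}& \mathsf E\,\mathbf K,\qquad \mathsf E\,\mathbf S,\qquad \mathsf E\,f\wedge\mathsf E\,x\Rightarrow\mathsf E\,(f\,x)\\
\text{(A2)}& \mathsf{per}\,a\text{ is symmetric and transitive},\qquad \mathsf{per}\,a\,x\,y\Rightarrow\mathsf E\,x\\
\text{(A3)}& \mathsf{per}\ \overline o\ x\,y\Leftrightarrow x=y\\
\text{(A4)}& \Delta_\Pi^*(a,b;a,b)\Rightarrow\big(\mathsf{per}\,(\overline\Pi\,a\,b)\,f\,g\Leftrightarrow{}\\
&\qquad \mathsf E\,f\wedge\mathsf E\,g\wedge\forall x\,y.\ \mathsf{per}\,a\,x\,y\Rightarrow\mathsf{per}\,(b\,x)\,(f\,x)\,(g\,y)\big)\\
\text{(A5)}& \mathsf{per}\,a\,x\,x\wedge\mathsf{per}\,a\,y\,y\Rightarrow(\overline{\mathsf{eq}}\ a\,x\,y\Leftrightarrow\mathsf{per}\,a\,x\,y)\\
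\text{(A6)}& \mathsf E\,\overline h,\qquad \Delta^*(\rho;\rho')\Rightarrow S^*\,(\overline h\,\rho)\,(\overline h\,\rho')\\
\text{(A7)}& \Delta^*(\rho;\rho)\Rightarrow\overline\Phi
\end{array}$$

There is one instance of (A6) for each symbol $h(\Delta):S$, including the built-in ones, and one instance of (A7) for each axiom $\triangleright(\Delta)\,\Phi$. Each part of the input is used a bounded number of times. So the output has linear size if PHOL type annotations are not counted.

**Example 2.** Example 1 yields

$$\overline{\mathsf{vec}}:\mathsf{code}\,\alpha\to\mathsf{nat}\to\mathsf{code}\,(\mathsf{vec}\,\alpha),\qquad
\overline{\mathsf{nth}}:\mathsf{code}\,\alpha\to\mathsf{nat}\to\mathsf{vec}\,\alpha\to\mathsf{nat}\to\alpha .$$

The function $\overline{\mathsf{nth}}$ is total. By (A6), it maps related arguments to related results provided that the translation of $i<n$ holds.

**Properties of the Translation.** A *full model* assigns a non-empty set $D_\sigma$ to every PHOL type $\sigma$ over the theory and context. Here $D_o=\{0,1\}$, and $D_{\sigma\to\tau}$ is the set of all functions. The model interprets every type instance of every constant so that all type instances of the axioms hold. Instances are interpreted separately, as in the ground semantics of [9].

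We write $\overline\Gamma\models_{\overline T}F$ if, in every full model of $\overline T$, every assignment that satisfies $\overline\Gamma$ satisfies $F$. PHOL is sound for full models. It remains so with choice or description operators, which can be interpreted in each $D_\sigma$.

**Theorem 1 (Preservation of Judgments).** Let $T$ be well-formed. Then $\overline T$ is well-formed, and so is $\overline\Gamma$ for well-formed $\Gamma$. Each judgment on the left implies that the formula on the right is well-typed and provable over $\overline T$ and $\overline\Gamma$.

| PDHOL⁺ | PHOL |
|---|---|
| $\Gamma\vdash A:\mathsf{type}$ | $\mathsf{ok}\ \overline A$ |
| $\Gamma\vdash t:A$ | $A^*\ \overline t\ \overline t$ |
| $\Gamma\vdash A\equiv B$ | $\overline A=\overline B$ |
| $\Gamma\vdash\Phi$ | $\overline\Phi$ |

Moreover, $\overline{e[\delta]}=_\beta\overline e[\overline\delta]$ for well-formed $e$ and $\delta$, where type variables are replaced by $|\delta|$.

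**Theorem 2 (Reflection of Truth).** Let $T$ be well-formed and $\Gamma\vdash\Phi:o$.

$$\text{If }\ \overline\Gamma\models_{\overline T}\overline\Phi,\ \text{ then }\ \Gamma\vdash\Phi .$$

Likewise, if $A,B$ are types over $\Gamma$ with $|A|=|B|$ and $\overline\Gamma\models_{\overline T}\overline A=\overline B$, then $\Gamma\vdash A\equiv B$.

The proofs are in Appendices B and C. Together they give the equivalence stated in the introduction. In it, PHOL may be replaced by any stronger calculus that is sound for full models.

## 5 Reflection of Typing

We now remove the hypothesis $\Gamma\vdash\Phi:o$. We follow the type-checking algorithm of [16, Sect. 5], but join its proof obligations into one formula by dependent conjunction.

For an arbitrary expression $e$, we compute a sort $\mathrm{srt}(e)$ and a formula $\mathrm{wf}(e)$ by recursion, extending the context under binders.

| $e$ | $\mathrm{srt}(e)$ | $\mathrm{wf}(e)$ |
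|---|---|---|
| $H(\delta)$, where $H(\Delta):S$ | $S[\delta]$ | $\mathrm{wf}(\delta:\Delta)$ |
| $\lambda_{x:A}t$ | $\Pi_{x:A}\,\mathrm{srt}(t)$ | $\mathrm{wf}(A:\mathsf{type})\wedge\forall x{:}A.\,\mathrm{wf}(t)$ |
| $t\,u$, where $\mathrm{srt}(t)=\Pi_{x:A}B$ | $B[u]$ | $\mathrm{wf}(t)\wedge\mathrm{wf}(u:A)$ |

The formula $\mathrm{wf}(\delta:\Delta)$ is a conjunction in the order of $\Delta$. It contains $\Phi[\delta]$ for each $\triangleright\Phi$, and $\forall\,\Xi[\delta].\,\mathrm{wf}(\delta_X:S[\delta])$ for each $X(\Xi):S$.

The formula $\mathrm{wf}(e:S)$ is $\mathrm{wf}(e)$ if $\mathrm{srt}(e)=S=\mathsf{type}$. It is $\mathrm{wf}(e)\wedge\langle\mathrm{srt}(e)\equiv S\rangle$ if both are types. The *obligation* of a judgment is

$$\begin{array}{ll}
\mathrm{ob}(A:\mathsf{type})=\mathrm{wf}(A:\mathsf{type}),\quad & \mathrm{ob}(t:A)=\mathrm{wf}(A:\mathsf{type})\wedge\mathrm{wf}(t:A),\\
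\mathrm{ob}(\Phi)=\mathrm{wf}(\Phi:o)\wedge\Phi, & \mathrm{ob}(A\equiv B)=\mathrm{wf}(A:\mathsf{type})\wedge\mathrm{wf}(B:\mathsf{type})\wedge\langle A\equiv B\rangle .
\end{array}$$

The computation *rejects* if there is a scope or arity error, if no clause applies, or if it compares types with different skeletons. It terminates and does no theorem proving. We claim no linear bound on the size of $\mathrm{ob}(J)$.

**Theorem 3 (Reflection of Judgments).** Let $T$ and $\Gamma$ be well-formed. Let $J$ be a typing, type equality or validity judgment about arbitrary expressions. If the computation of $\mathrm{ob}(J)$ rejects, then $\Gamma\vdash J$ is not derivable. Otherwise

$$\Gamma\vdash J\quad\Longleftrightarrow\quad\overline\Gamma\vdash_{\overline T}\overline{\mathrm{ob}(J)}\quad\Longleftrightarrow\quad\overline\Gamma\models_{\overline T}\overline{\mathrm{ob}(J)} .$$

*Proof.* We show two claims for all well-formed $\Gamma$.

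(i) If $e$ is not rejected, then $\Gamma\vdash\mathrm{wf}(e):o$ and $\Gamma,\triangleright\mathrm{wf}(e)\vdash e:\mathrm{srt}(e)$.

We use induction on $e$. By Lemma 2 and Conv, the claim for $e$ gives the same claim for $\mathrm{wf}(e:S)$ and $e:S$, for any sort $S$ at which $e$ is not rejected. The computation ignores the assumptions in the context. We may therefore go through the conjuncts from left to right, adding those already treated to $\Gamma$. They make the context and the sort of the next conjunct well-formed, so the induction hypothesis applies to it. Together, the conjuncts give the premises of Ref, Lam or App.

(ii) If $\Gamma\vdash e:S$, then $e$ is not rejected, $\Gamma\vdash\mathrm{wf}(e)$, and $\mathrm{srt}(e)$ and $S$ are both $\mathsf{type}$ or are equal types.

We use induction on the derivation. Ref follows from the induction hypothesis and Lemma 2. Lam also uses Cong, and Conv uses transitivity. In App, Lemma 1(e) gives $\mathrm{srt}(t)=\Pi_{x:A'}B'$ with $A'\equiv A$ and $B'\equiv B$. Hence $\mathrm{srt}(u)\equiv A'$ and $B'[u]\equiv B[u]$.

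By these claims and Lemma 2, a derivable $J$ is not rejected. If $J$ is not rejected, then $\mathrm{ob}(J)$ is well-formed, and it is derivable iff $J$ is. Theorems 1 and 2 finish the proof. ∎

Theories and contexts can themselves be checked by applying Theorem 3 to one entry after another.

## 6 Case Studies

Each construction below is a PDHOL⁺ theory. Theorems 1–3 thus apply to all of them, in any combination. We omit arguments that can be inferred.

**Subtype Definitions.** Given $\Delta\vdash p:A\to o$, declare

$$a(\Delta):\mathsf{type},\qquad \mathsf{rep}(\Delta,\,u:a):A,\qquad \mathsf{abs}(\Delta,\,v:A,\,\triangleright\, p\,v):a,$$
$$\triangleright(\Delta,\,u:a)\ \ p\ \mathsf{rep}(u)\wedge\mathsf{abs}(\mathsf{rep}(u))=u,\qquad
\triangleright(\Delta,\,v:A,\,\triangleright\,p\,v)\ \ \mathsf{rep}(\mathsf{abs}(v))=v .$$

In [14, Sect. 7], the abstraction function is total and $p$ must be proved satisfiable. Here the subtype may be empty. For instance, the group structures on $\alpha$ can be declared as a subtype of $\alpha\to\alpha\to\alpha$, although there are none for empty $\alpha$. Our theorems concern the translation of such theories. They do not assert that the declarations are conservative.

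**Quotients.** Let $\Delta$ declare $\alpha$, a relation $r:\alpha\to\alpha\to o$, and the precondition that $r$ is an equivalence. Then $\mathsf{quot}(\Delta):\mathsf{type}$ is a partial type symbol. We add $\mathsf{cls}(\Delta,x:\alpha):\mathsf{quot}$, the eliminator

$$\mathsf{lift}(\Delta,\ \beta:\mathsf{type},\ f:\alpha\to\beta,\ \triangleright\,\forall x,y{:}\alpha.\ r\,x\,y\Rightarrow f\,x=f\,y):\mathsf{quot}\to\beta ,$$

and their usual axioms.

**Conditionals.** Preconditions on variables let each branch of a conditional use the outcome of the test:

$$\mathsf{if}(\alpha:\mathsf{type},\ b:o,\ t(\triangleright\, b):\alpha,\ u(\triangleright\,\neg b):\alpha):\alpha .$$

Thus $\mathsf{if}(i<n,\ \mathsf{nth}(v,i),\ d)$ is well-typed for every $i$ and every default $d:\alpha$.

**Bounded Polymorphism with Coercions.** Declare $\mathsf{sub}(\alpha:\mathsf{type},\beta:\mathsf{type}):o$ and

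$$\mathsf{coe}(\alpha:\mathsf{type},\ \beta:\mathsf{type},\ \triangleright\,\mathsf{sub}(\alpha,\beta),\ x:\alpha):\beta ,$$

with any desired subtyping and coherence axioms. A type variable bounded by $A$ is the pair of entries $\alpha:\mathsf{type},\ \triangleright\,\mathsf{sub}(\alpha,A)$.

## 7 Conclusion and Related Work

**Summary.** Classical higher-order logic with dependent types, rank-1 polymorphism and arbitrary preconditions has a sound and complete translation to PHOL. Abstraction, application, Booleans and implication are translated to themselves. On well-formed translated problems, provability in PHOL coincides with truth in full models.

**Related Work.** The closest results are [14] and [16], from which we take the base logic and the shape of the PER translation. The semantics of dependent types by PERs goes back to Allen [1], and their translation into HOL to Jacobs and Melham [8]. Monomorphic DHOL has been given choice operators [13], subtyping [15] and a tableau calculus [11]. A model-theoretic semantics due to Rabe is reported in [14]; we do not use it. The reflection arguments of [14, 16] transform HOL proofs, whereas ours constructs a countermodel.

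Treating partiality by proof obligations is familiar from PVS [12]. Wiedijk and Zwanenburg [17] relate a partial and a total system in this way for first-order logic, where there are no function spaces to control.

Several ingredients of our proof are classical. Type codes are those of Tarski-style universes [10]. The guard resembles the description of general models by combinators [2] and the predicates that exclude exotic terms in higher-order abstract syntax [5]. Appendix C uses Henkin's completion [7], Friedman's partial surjections from a full type structure onto a term model [6], and maps in the style of Berger and Schwichtenberg [4]. The new step is Lemma 5: a guard that knows only simple types suffices for dependent types with preconditions.

**Future Work.** We have not implemented the translation, and the cost of the guard for proof search remains to be measured. Our results do not cover higher-rank polymorphism. They also do not cover bounded polymorphism over the coercion-free subtyping of [15], which [14] proposes.

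## References

1. S. F. Allen. A non-type-theoretic definition of Martin-Löf's types. LICS 1987.
2. P. B. Andrews. General models, descriptions, and choice in type theory. J. Symbolic Logic 37, 1972.
3. A. Bauer, P. G. Haselwarter, P. L. Lumsdaine. A general definition of dependent type theories. arXiv:2009.05539, 2020.
4. U. Berger, H. Schwichtenberg. An inverse of the evaluation functional for typed λ-calculus. LICS 1991.
5. J. Despeyroux, A. Felty, A. Hirschowitz. Higher-order abstract syntax in Coq. TLCA 1995.
6. H. Friedman. Equality between functionals. Logic Colloquium, Lecture Notes in Mathematics 453, 1975.
7. L. Henkin. Completeness in the theory of types. J. Symbolic Logic 15, 1950.
8. B. Jacobs, T. Melham. Translating dependent type theory into higher order logic. TLCA 1993.
9. O. Kunčar, A. Popescu. A consistent foundation for Isabelle/HOL. ITP 2015.
10. P. Martin-Löf. Intuitionistic Type Theory. Bibliopolis, 1984.
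11. J. Niederhauser, C. E. Brown, C. Kaliszyk. Tableaux for automated reasoning in dependently-typed higher-order logic. IJCAR 2024; arXiv:2410.14232.
12. S. Owre, J. Rushby, N. Shankar. PVS: A prototype verification system. CADE 1992.
13. Ranalter, Brown, Kaliszyk. Experiments with choice in dependently-typed higher-order logic. LPAR 2024.
14. R. Ranalter, C. Kaliszyk, F. Rabe. Polymorphism meets DHOL. arXiv:2605.00295, 2026. Conference version: FSCD 2026, LIPIcs 378, article 27. We refer to the arXiv version.
15. C. Rothgang, F. Rabe. Subtyping in DHOL – extended preprint. arXiv:2507.02855, 2025.
16. C. Rothgang, F. Rabe, C. Benzmüller. Theorem proving in dependently-typed higher-order logic – extended preprint. arXiv:2305.15382, 2023. Journal version: ACM Trans. Comput. Logic 27(1), 2026.
17. F. Wiedijk, J. Zwanenburg. First order logic with domain conditions. TPHOLs 2003, LNCS 2758.

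## A Structural Properties

*Proof of Lemma 1.* Part (a) is an induction on derivations. We then prove (b) and (c) for local $\Delta$, and afterwards (b) and (c) for arbitrary $\Delta$. Each proof is an induction on the derivation over $\Gamma,\Delta,\Theta$, which includes the derivations of all presuppositions.

For (b), the rules are stable under substitution, so only lookups in $\Delta$ need attention. Hyp is covered by the definition of $\delta:\Delta$. For Ref or Cong at a variable $X$ of $\Delta$, we substitute the arguments into $\delta_X$. If $\Delta$ is local, there are no arguments. Otherwise we use the local case of (b) or (c), respectively.

For (c), the induction hypothesis makes corresponding entries of $\Theta[\delta]$ and $\Theta[\varepsilon]$ equal. By Conv and Val, the identity is then a substitution in both directions, and (b) gives the first claim.

For the second claim of (c), Ref, Lam and App are matched by Cong, CongLam and CongApp. Conv is matched because an equation transfers to an equal type, by Cong for $\mathsf{eq}$ and Val. The implicit premise $e[\varepsilon]:S[\delta]$ follows from (b) and the induction hypothesis for the presuppositions. The remaining case is Ref at a variable $X$ of $\Delta$, with arguments $\xi$. For local $\Delta$ it holds by assumption. In general, the local cases of (b) and (c) give

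$$\delta_X[\xi[\delta]]\ \equiv\ \varepsilon_X[\xi[\delta]]\ \equiv\ \varepsilon_X[\xi[\varepsilon]] .$$

Part (d) follows from (b), together with (c) and Conv for the right-hand sides in the congruence rules.

For (e), part (c) lets us move each component equation between $\Xi[\delta],S[\delta]$ and $\Xi[\varepsilon],S[\varepsilon]$. So equality of substitutions is an equivalence relation. The other claims follow by induction on the derivation of the type equality, whose last rule is Cong, reflexivity, symmetry or transitivity. ∎

*Proof of Lemma 2.* We use induction on $|A|$, for all $\Gamma$, and go through $\Delta$ from left to right. Suppose that the conjunction $\Psi$ built so far is well-formed and makes the corresponding prefixes of $\delta$ and $\varepsilon$ equal. Let $X(\Xi):S$ be the next variable.

By Lemma 1(c), both $\delta_X$ and $\varepsilon_X$ have sort $S[\delta]$ over $\Gamma,\triangleright\Psi,\Xi[\delta]$. Hence the next conjunct is well-formed and equivalent to the next component equation. If $S=\mathsf{type}$, this uses the induction hypothesis. At the end, Cong gives $A\equiv B$. Conversely, $A\equiv B$ gives all component equations by Lemma 1(e), and so all conjuncts. ∎

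## B Preservation

*Proof of Theorem 1.* Induction on expressions gives $|A[\delta]|=|A|[\,|\delta|\,]$ and $\overline{e[\delta]}=_\beta\overline e[\overline\delta]$, first for local and then for arbitrary substitutions. Equal types have equal skeletons. Induction on derivations therefore gives $\overline t:|A|$ for $t:A$, and $\overline A:\mathsf{code}\,|A|$ for types $A$. Thus all translations are well-typed.

By bracket abstraction and (A1), a λ-term satisfies $\mathsf E$ whenever its constants and free variables do. The constants in translated expressions satisfy $\mathsf E$ by (A6), and their variables do by $\Gamma^*$. This settles all conjuncts with $\mathsf E$ below.

Write $\rho\sim\rho'$ for $\Gamma^*(\rho;\rho')$, and $\overline e{}'$ for $\overline e$ with its free term variables primed. We show by induction on derivations that PHOL proves the following.

- (P1) For well-formed $\Gamma$: $\sim$ is symmetric and transitive.
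- (P2) For $\Gamma\vdash e:S$: $\rho\sim\rho'$ implies $S^*\,\overline e\ \overline e{}'$.
- (P3) For $\Gamma\vdash\Phi$: $\rho\sim\rho$ implies $\overline\Phi$.
- (P4) For $\Gamma\vdash e_1\equiv e_2:S$: $\rho\sim\rho$ implies $S^*\,\overline{e_1}\ \overline{e_2}$.

For a term equation, (P3) and (P4) are equivalent, by (A5) and (P2) for its presuppositions. By (P1), $\rho\sim\rho'$ implies $\rho\sim\rho$. By (P2) and (A3), translated types and formulas take equal values at related tuples.

*Contexts.* The last remark gives (P1) when an assumption is added. Suppose $X(\Xi):S$ is added. For $\rho\sim\rho'$, its clause relates $f$ and $f'$ if both satisfy $\mathsf E$ and

$$(\rho,\vec y)\sim(\rho',\vec y\,')\quad\text{implies}\quad S^*\,(f\,\vec y)\,(f'\,\vec y\,') .$$

By induction, $\sim$ is a PER for $\Gamma,\Xi$, and $S^*$ is the same PER at related tuples. Symmetry follows.

For transitivity, let $(\rho,f)\sim(\rho',f')\sim(\rho'',f'')$ and $(\rho,\vec y)\sim(\rho'',\vec z)$. Then $(\rho,\vec y)\sim(\rho,\vec y)$. Since $\Xi^*$ does not mention the primed variables of $\Gamma$, we get $(\rho,\vec y)\sim(\rho',\vec y)$, and hence $(\rho',\vec y)\sim(\rho'',\vec z)$. So $f\,\vec y$, $f'\,\vec y$ and $f''\,\vec z$ are related.

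*Ref and Ax.* For a premise $\Gamma\vdash\delta:\Delta$, the assumption $\rho\sim\rho'$ implies $\Delta^*(\overline\delta;\overline\delta{}')$. Indeed, the clause for $X(\Xi):S$ is (P2) for $\Gamma,\Xi[\delta]\vdash\delta_X:S[\delta]$, and the clause for a precondition is (P3). We conclude by (A6) for a symbol, by the clause of $\Gamma^*$ for a variable, and by (A7) for an axiom.

*Cong.* In the same way, it suffices to derive $\Delta^*(\overline\delta;\overline\varepsilon)$ from $\rho\sim\rho$. Let $\vec y,\vec y\,'$ be related for $\Xi[\delta]$. Then (P4) relates $\overline{\delta_X}$ and $\overline{\varepsilon_X}$ at $\vec y$. Also, (P2) for the presupposition $\varepsilon_X:S[\delta]$ relates the values of $\overline{\varepsilon_X}$ at $\vec y$ and $\vec y\,'$. Transitivity gives the clause for $X$.

*Functions.* Each $\Pi_{x:A}B$ in these rules has a formation subderivation. As in the case Ref, it gives the hypothesis of (A4). By (A2), the clause for $x:A$ amounts to $A^*\,x\,x'$. Now App and CongApp follow from (A4) read from left to right. Lam and CongLam follow from the other direction, the latter by the transitivity argument used for Cong. In $\beta$ and $\eta$, the translations of the two sides are βη-equal, so (P2) gives (P4).

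*Remaining rules.* Conv follows from (P4), and Val from (A3). Reflexivity follows from (P2). Symmetry and transitivity hold because $S^*$ is a PER. Hyp selects a conjunct of $\Gamma^*$, and the rules for implication become those of PHOL. Finally, (A3)–(A6) show that $\overline\top$ is true and $\overline\bot$ is false. So BoolExt follows by case distinction in PHOL. ∎

## C Reflection

Assume $\Gamma\vdash\Phi:o$ and $\Gamma\nvdash\Phi$. We construct a full model of $\overline T$ with an assignment that satisfies $\overline\Gamma$ and falsifies $\overline\Phi$.

### C.1 Completing the context

Fix a countable supply of variables. Enumerate all expressions over it as $\Psi_0,\Psi_1,\dots$, each infinitely often. Start from the consistent context $\Gamma_0=\Gamma,\triangleright\neg\Phi$. If $\Psi_n$ is a formula over $\Gamma_n$, proceed as follows.

- If $\Gamma_n,\triangleright\Psi_n$ is consistent, take it as $\Gamma_{n+1}$.
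- Otherwise $\Gamma_n\vdash\neg\Psi_n$. If $\Psi_n$ is $\forall x{:}A.\Psi$, append $x:A,\triangleright\neg\Psi$ with $x$ fresh. The result is consistent, since otherwise $\Gamma_n\vdash\Psi_n$.

In all other cases, $\Gamma_{n+1}=\Gamma_n$.

Let $\Omega$ be the union. A judgment over $\Omega,\Delta$ means that judgment over $\Gamma_n,\Delta$ for all large $n$. We call an expression or substitution *closed* if it is well-formed over $\Omega$. A closed formula is *true* if it is derivable over $\Omega$, and *false* otherwise. Then $\Psi$ is false iff $\neg\Psi$ is true.

**Lemma 3.** Let $\Theta$ be local and $\Omega,\Theta\vdash\Psi:o$. Then $\Omega,\Theta\vdash\Psi$ iff $\Psi[\theta]$ is true for all closed $\theta:\Theta$. The same holds for equations between types of equal skeleton.

*Proof.* One direction is substitution. For the other, let $\forall\Theta.\Psi$ be false. We find a falsifying $\theta$ by induction on the length of $\Theta$. If the first entry is a variable, the construction provides a witness at which the rest is false. If it is an assumption, then it is true and the rest is false. Type equations reduce to formulas by Lemma 2. ∎

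### C.2 Domains and readings

Call a type *atomic* if its head is neither $o$ nor $\Pi$. Write $[A]$ for the class of a closed type modulo $\equiv$. Write $[A,t]$ for the class of a closed atomic type and a closed term of it, modulo equality in both components. Put

$$D_{\mathsf{code}\,\sigma}=\{[A]: |A|=\sigma\}\cup\{*\},\qquad D_\sigma=\{[A,t]:|A|=\sigma\}\cup\{*\},$$

where the second clause covers all remaining base types other than $o$. Function spaces are full. We also write $*$ for $0\in D_o$ and for constant functions with value $*$. Every element is regarded as carrying its PHOL type.

For closed $e:S$, we define an element $\uparrow_S e$ and a relation $d\downarrow_S e$, pronounced "$d$ *reads as* $e$".

- If $S$ is $\mathsf{type}$, $o$ or atomic, then $\uparrow_S e$ is $[e]$, the truth value of $e$, or $[S,e]$, respectively. Here $d\downarrow_Se$ means $d={\uparrow_S e}$.
- If $S=\Pi_{x:A}B$, then $(\uparrow_S t)(d)$ is $\uparrow_{B[u]}(t\,u)$ if $d\downarrow_Au$, and it is $*$ if $d$ has no reading at $A$. Here $f\downarrow_S t$ means that $f(\uparrow_Au)\downarrow_{B[u]}t\,u$ for all closed $u:A$.

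**Lemma 4.** These notions are well-defined and invariant under equality of $S$ and of $e$. We have ${\uparrow e}\downarrow e$, and any two readings of an element at the same sort are equal.

*Proof.* The first group of cases is immediate. For $\Pi_{x:A}B$, we use induction on the skeleton. Uniqueness at $A$ and invariance at the instances of $B$ make $\uparrow t$ well-defined. Invariance follows from Lemma 1(e). Since ${\uparrow u}\downarrow u$, we have $(\uparrow t)(\uparrow u)={\uparrow(t\,u)}$, which reads as $t\,u$. If $f$ reads as both $t$ and $t'$, then $t\,u=t'\,u$ is true for all closed $u$. Lemma 3, CongLam and $\eta$ give $t=t'$. ∎

We extend these notions in three steps. For closed $\xi:\Xi$ with $\Xi$ local, $\uparrow\xi$ is taken componentwise.

1. Let $\Omega,\Xi\vdash e:S$. Then $f\downarrow\Xi.e$ means that $f$ has the PHOL type of $\lambda\vec y.\overline e$, and $f(\uparrow\xi)\downarrow_{S[\xi]}e[\xi]$ for all closed $\xi:\Xi$.
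2. Let $\Delta$ be any context over $\Omega$. Then $\vec d\downarrow\delta$ means that $\delta:\Delta$ is closed, and $d_X\downarrow\Xi[\delta].\delta_X$ for each entry $X(\Xi):S$. In particular, the preconditions are true at $\delta$.
3. Let $\Omega,\Delta\vdash e:S$. For each instantiation of the type variables of $\Delta$ by PHOL types, we define the curried function

$$\uparrow(\Delta.e)(\vec d)=\begin{cases}\uparrow_{S[\delta]}e[\delta]&\text{if }\vec d\downarrow\delta,\\ *&\text{if }\vec d\text{ has no reading.}\end{cases}$$

Readings in steps 1 and 2 are again invariant and unique. In step 1, uniqueness follows from Lemma 3. That lemma also applies for $S=\mathsf{type}$, because the PHOL type of $f$ fixes $|e|$. In step 2, it follows by induction along $\Delta$ with Lemma 1(c). In step 3, the PHOL types of $\vec d$ force $|\delta|$ to be the given instantiation. So step 3 is well-defined.

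We call the elements $\uparrow(\Delta.e)$ *generators*. They include all $\uparrow_Se$. Let $E$ be the set of values of closed simply typed λ-terms that have generators as constants. It is closed under λ-definability. By normalization, each element of $E$ is the value of a β-normal η-long such term.

### C.3 Definability

A λ-term over the generators may violate dependent typing and preconditions. The next lemma shows that PDHOL⁺ can express when such a term has a reading, and can define that reading.

**Lemma 5.** Let $\Theta$ be local and $S$ a sort over $\Omega,\Theta$. Let $p$ be a β-normal η-long term over the generators and the variables of $\Theta$. Suppose $p$ has PHOL type $|S|$, or some type $\mathsf{code}\,\sigma$ if $S=\mathsf{type}$. Write $p^\theta$ for its value under $\uparrow\theta$. Then there are $W$ and $e$ with

$$\Omega,\Theta\vdash W:o,\qquad \Omega,\Theta,\triangleright W\vdash e:S,$$

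and with $|e|=\sigma$ if $S=\mathsf{type}$, such that for all closed $\theta:\Theta$:

- if $W[\theta]$ is true, then $p^\theta\downarrow_{S[\theta]}e[\theta]$;
- if $W[\theta]$ is false, then $p^\theta$ has no reading at $S[\theta]$.

*Proof.* We use induction on $p$, for all $\Theta$ and $S$.

If $S=\Pi_{x:A}B$, then $p=\lambda x.p'$. The induction hypothesis over $\Theta,x:A$ gives $W'$ and $e'$. Take $W=\forall x{:}A.W'$ and $e=\lambda_{x:A}e'$. If $W[\theta]$ is true, the claim follows by $\beta$. If it is false, Lemma 3 gives a closed $u$ for which $W'[\theta,u]$ is false. Then $p^\theta(\uparrow u)$ has no reading, and so $p^\theta$ has none.

Otherwise $p=g\,p_1\cdots p_n$ has a base type, and $g$ is a variable or a generator. Call a prefix $q=g\,p_1\cdots p_k$ *described* if there are a formula $V$ over $\Omega,\Theta$ and a judgment $\Omega,\Theta,\triangleright V\vdash e_0:S_0$ such that $\overline{e_0}$ has the PHOL type of $q$ and

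$$q^\theta=\begin{cases}\uparrow_{S_0[\theta]}e_0[\theta]&\text{if }V[\theta]\text{ is true},\\ *&\text{otherwise.}\end{cases}$$

*Step 1: some prefix is described.* A variable is described by itself, with $V=\top$.

Let $g$ be $\uparrow(\Delta.e_1)$ at the instantiation $\vec\sigma$. Its first arguments correspond to the variables of $\Delta$. Going through $\Delta$, we build a formula $V$ and a substitution $\delta$ over $\Omega,\Theta,\triangleright V$ for the entries treated so far. We maintain three properties:

- $|\delta|$ agrees with $\vec\sigma$ on these entries;
- if $V[\theta]$ is true, the values of the arguments used so far read as $\delta[\theta]$;
- if $V[\theta]$ is false, these values have no reading.

Start with $V=\top$. At a precondition $\triangleright\Psi$, replace $V$ by $V\wedge\Psi[\delta]$. The properties persist because any other reading equals $\delta[\theta]$, and so gives $\Psi$ the same truth value.

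At a variable $X(\Xi):S'$, the argument has the form $\lambda\vec y.p'$. By the first property, $\vec y$ and $p'$ have the PHOL types needed to apply the induction hypothesis to $p'$, with local context $\Theta,\triangleright V,\Xi[\delta]$ and sort $S'[\delta]$. It gives $W'$ and $e'$. Replace $V$ by $V\wedge\forall\,\Xi[\delta].W'$, and extend $\delta$ by $\vec y.e'$.

The first two properties follow from the induction hypothesis. For the third, suppose that only the new conjunct is false at $\theta$. By Lemma 3, $W'[\theta,\xi]$ is false for some closed $\xi$. So the new argument has no reading that extends $\delta[\theta]$. By uniqueness and invariance, it has none that extends any other reading of the earlier arguments.

At the end of $\Delta$, the definition of $g$ shows that $V$ and $e_1[\delta]$ describe the prefix.

*Step 2: $p$ is described.* Let $q$ be described by $V,e_0,S_0$, and let $p_i$ be the next argument. Since $q$ has a function type, $S_0=\Pi_{x:A}B$. Apply the induction hypothesis to $p_i$ over $\Theta,\triangleright V$ at sort $A$, obtaining $W'$ and $u$. By the definition of $\uparrow$ at $\Pi$-types, $q\,p_i$ is described by $V\wedge W'$ and $e_0\,u:B[u]$.

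*Step 3: comparison with $S$.* Let $p$ be described by $V,e_0,S_0$. No skeleton is a code type. So either $S=S_0=\mathsf{type}$, or both are types with the same skeleton.

- If $S=\mathsf{type}$, take $W=V$ and $e=e_0$. The element $*$ has no reading.
- If $S$ is atomic, take $W=V\wedge\langle S_0\equiv S\rangle$ and $e=e_0$. Again $*$ has no reading. The element $[S_0[\theta],e_0[\theta]]$ has a reading at $S[\theta]$ iff $S_0[\theta]\equiv S[\theta]$. Lemma 2 gives the claim.
- If $S=o$, take $W=\top$ and $e=V\wedge e_0$. This is well-formed because conjunction is dependent. It has the right truth value because $*=0$ in $D_o$. ∎

**Corollary 1.** Let $\Xi$ be local and $S$ a sort over $\Omega,\Xi$. Let $f\in E$ take arguments for $\Xi$ and have result type $|S|$, or a code type if $S=\mathsf{type}$. If $f(\uparrow\xi)$ has a reading at $S[\xi]$ for every closed $\xi:\Xi$, then $f\downarrow\Xi.e$ for some $e$ with $\Omega,\Xi\vdash e:S$.

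*Proof.* Write $f$ as the value of a β-normal η-long term $\lambda\vec y.p$, and apply Lemma 5 to $p$. Every $W[\xi]$ is true. By Lemma 3, $W$ is derivable over $\Omega,\Xi$, so the assumption $W$ can be removed. ∎

### C.4 The countermodel

A reading tests a function only on arguments of the form $\uparrow u$. For (A4) we need a stronger relation $d\Vdash_Se$, pronounced "$d$ *realizes* $e$".

- At sorts other than $\Pi$-types, it is the same as $\downarrow$.
- $f\Vdash_{\Pi_{x:A}B}t$ means that $f\in E$, and $d\Vdash_Au$ implies $f(d)\Vdash_{B[u]}t\,u$.
- $f\Vdash\Xi.e$ means that $f\in E$ has the PHOL type of $\lambda\vec y.\overline e$, and $\vec d\Vdash\xi$ implies $f(\vec d)\Vdash e[\xi]$.
- Closed substitutions are realized componentwise.

Like $\downarrow$, this relation is invariant under equality. Moreover,

$${\uparrow e}\Vdash e,\qquad\qquad d\Vdash e\ \text{ implies }\ d\in E\text{ and }d\downarrow e. \tag{1}$$

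This follows by induction on the skeleton. If $d\Vdash u$, then $d\downarrow u$, so $(\uparrow t)(d)={\uparrow(t\,u)}$ realizes $t\,u$. If $f\Vdash t$, then ${\uparrow u}\Vdash u$ gives $f(\uparrow u)\Vdash t\,u$, and so $f(\uparrow u)\downarrow t\,u$.

The same argument proves (1) for $\Xi.e$, and hence for substitutions. So an element realizes at most one expression of a given sort, up to equality. Also,

$$\vec d\Vdash\delta\quad\text{implies}\quad {\uparrow(\Delta.e)}(\vec d)\Vdash e[\delta]. \tag{2}$$

We now interpret the constants.

- $\mathsf E$ is membership in $E$.
- $\mathsf{ok}$ holds of every code except $*$.
- $\mathsf{per}\,[A]$ relates two elements iff they realize a common term of $A$, and $\mathsf{per}\,*$ is empty.
- Each type instance of $\overline h$ is the corresponding generator $\uparrow(\Delta.h(\mathrm{id}))$.

For $\mathsf{imp}$, this generator is the usual implication. Indeed, every pair of truth values reads as the corresponding pair of formulas from $\{\bot,\top\}$.

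**Lemma 6.** Let $\Delta\vdash e:S$, and let $\vec d$ realize a closed $\delta:\Delta$. Evaluate $\overline e$ with $|\delta|$ for the type variables and $\vec d$ for the term variables. The value realizes $e[\delta]$ at $S[\delta]$.

*Proof.* We use induction on the typing derivation. All values concerned are λ-definable from elements of $E$, so they lie in $E$.

Consider Ref for $H(\varepsilon)$. For each component $\vec y.\varepsilon_X$, apply the induction hypothesis with $\vec d$ extended by arbitrary realizers for $\vec y$. This shows that the value of $\overline\varepsilon$ realizes $\varepsilon[\delta]$. We conclude by (2) if $H$ is a symbol, and by $\vec d\Vdash\delta$ if it is a variable.

Lam follows from the induction hypothesis and $\beta$. App follows from the definition of $\Vdash$, and Conv from invariance. ∎

In particular, a formula $\Psi$ evaluates to the truth value of $\Psi[\delta]$, and a type $A$ evaluates to $[A[\delta]]$. Thus $S^*$ relates two elements iff they realize a common expression of sort $S[\delta]$.

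**Lemma 7.** Let $\Delta_0,\Delta$ be well-formed, and assign realizers of a closed $\delta_0:\Delta_0$ to the variables of $\Delta_0$. Fix any instantiation of the type variables of $\Delta$. Then $\Delta^*(\vec d;\vec d\,')$ holds iff $\vec d$ and $\vec d\,'$ realize a common closed substitution for $\Delta[\delta_0]$.

*Proof.* We use induction along $\Delta$, first for local and then for arbitrary $\Delta$. Suppose that the earlier components realize a common substitution. Let $\delta$ be that substitution joined with $\delta_0$.

For an assumption or an entry $x:A$, the claim follows from Lemma 6 and (1). This proves the local case.

Now consider an entry $X(\Xi):S$ with values $f,f'$. By the local case and Lemma 6, its clause says the following:

> $f,f'\in E$, and whenever $\vec a$ and $\vec a\,'$ realize a common $\xi:\Xi[\delta]$, the elements $f(\vec a)$ and $f'(\vec a\,')$ realize a common expression of sort $S[\delta][\xi]$.

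This clearly holds if $f$ and $f'$ realize a common $\Xi[\delta].e$.

Conversely, assume the clause. Take $\vec a=\vec a\,'={\uparrow\xi}$. By (1) and Corollary 1, $f\downarrow\Xi[\delta].e$ for some $e$. By uniqueness, $f(\uparrow\xi)$ and $f'(\uparrow\xi)$ both realize $e[\xi]$. Now let $\vec a\Vdash\xi$ be arbitrary. Applying the clause to $(\vec a,\uparrow\xi)$ and to $(\uparrow\xi,\vec a)$ shows that $f(\vec a)$ and $f'(\vec a)$ realize $e[\xi]$. So $f$ and $f'$ realize $\Xi[\delta].e$. ∎

*Proof of Theorem 2.* We check the axioms at an arbitrary type instance.

- (A1) holds by the definition of $E$.
- (A2) follows from (1), uniqueness and invariance.
- (A3) holds because the two truth values realize $\bot$ and $\top$.
- In (A4), the hypothesis and Lemma 7 show that $(a,b)$ realizes some $(A,x.B)$. So $\overline\Pi\,a\,b=[\Pi_{x:A}B]$. The right-hand side is the clause for an entry $F(x:\alpha):\beta(x)$ over $\Delta_\Pi$. By Lemma 7, it holds iff $f$ and $g$ realize a common $(x:A).t$. By $\beta$, this holds iff they realize a common term of $\Pi_{x:A}B$.
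- In (A5), the hypothesis gives $a=[A]$, $x\Vdash_At$ and $y\Vdash_Au$. By (2), $\overline{\mathsf{eq}}\ a\,x\,y$ is the truth value of $t=_Au$. By uniqueness and invariance, so is $\mathsf{per}\,a\,x\,y$.
- (A6) follows from Lemma 7 and (2), since $\overline h$ is a generator.
- In (A7), Lemma 7 gives a closed $\delta:\Delta$ realized by the arguments. The instance of the axiom at $\delta$ is true by Ax, and Lemma 6 applies.

We thus have a full model of $\overline T$. The identity is a closed substitution for $\Gamma$, and by (1) it has a realizer. By Lemma 7, this realizer satisfies $\overline\Gamma$. By Lemma 6, it gives $\overline\Phi$ the truth value of $\Phi$, which is $0$. Hence $\overline\Gamma\not\models_{\overline T}\overline\Phi$.

For the second claim, suppose $\Gamma\nvdash A\equiv B$. By Lemma 2, we can run the construction for $\Phi=\langle A\equiv B\rangle$, and then $[A]\neq[B]$. By Lemma 6, these are the values of $\overline A$ and $\overline B$. ∎
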